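\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\op}{\mathbin{\ell}}
\newcommand{\QQ}{\mathbb{Q}}

\title{The Readings of an Alternating Positive Skeleton:\\ A Short Proof of Their Enumeration and Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A string of $n$ distinct atoms joined by $\wedge$ and $\vee$ has a Catalan number of bracketings, but different bracketings may compute the same Boolean function. Turaev counted the distinct functions and proved that, when the connectives alternate, their number $a(n)$ has a generating function that is algebraic of degree three, is given by the 3-Schr\"oder numbers and their convolution square, and grows with base $\varphi^{5/2}$, where $\varphi$ is the golden ratio. We give a shorter proof of this theorem, including both asymptotic constants. Removing two connectives at a time, one $\wedge$ and one $\vee$, yields a recurrence in which the label of the root no longer appears. For the alternating word it is the single equation $A=x+xB+B(B+x)A$, where $A$ is the generating function and $B$ its odd part. The uniqueness statement behind the recurrence is proved directly, without the theory of read-once functions, and the asymptotics follow from Lagrange inversion and the local limit theorem. The same uniqueness statement gives Turaev's counting recurrence and ambiguity criterion for all strings of distinct atoms joined by $\wedge$ and $\vee$.
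\end{abstract}

\section{Introduction}\label{sec:intro}

A rule written in ordinary language lists its conditions and its connectives, but it seldom says how they are grouped. Whoever translates it into logic must choose a bracketing, and two choices are the same rule when they compute the same Boolean function. The string $v_1\wedge v_2\vee v_3\wedge v_4$, for instance, has five bracketings and four meanings. Turaev \cite{turaev} calls such a string a \emph{skeleton} and its meanings \emph{reading classes}, and counts the classes of \emph{positive} skeletons, whose atoms are distinct and whose only connectives are $\wedge$ and $\vee$. The counting theory culminates in the exact and asymptotic enumeration of the classes when the two connectives alternate \cite[Theorem~7.8]{turaev}.

The proof given there has several layers. It imports the uniqueness of the read-once normal form, characterizes the normal forms that occur, and counts them according to the label of the root. For the alternating word this produces six equations in six series, from which a cubic is obtained by elimination. The growth is then found from a discriminant and singularity analysis at two dominant points, and the two constants are quoted from the OEIS. We show that all of these layers can be shortened or removed, and we make the following contributions.
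\begin{enumerate}[nosep,topsep=2pt]
\item We prove the one fact about Boolean functions that is needed, a unique factorization, by substituting constants (Lemma~\ref{lem:factor}).
\item We apply it twice, from opposite ends, and obtain for every positive skeleton a recurrence in the class counts alone (Theorem~\ref{thm:count}). Turaev's two-label recurrence and ambiguity criterion also follow from the lemma (Corollary~\ref{cor:two}).
\item We deduce the theorem on the alternating word in full (Theorem~\ref{thm:growth}). The recurrence becomes one equation, whose odd part is the 3-Schr\"oder equation, and one calculation gives the growth base and the constants for both parities.
\end{enumerate}
Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:prelim} states the two textbook results that we use. Section~\ref{sec:readings} defines the reading classes, Section~\ref{sec:count} counts them, and Section~\ref{sec:concl} concludes.

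\section{Related work}\label{sec:related}

\paragraph{Read-once functions.}
A positive read-once function determines its formula up to associativity and commutativity; see Golumbic and Gurvich \cite{gg}. Lemma~\ref{lem:factor} is a form of this classical fact for variables in a fixed order, and restriction to constants is the customary tool of the subject. The fixed order is what allows the proof to be so brief.

\paragraph{Separable permutations.}
Binary trees with two labels, in which no node has the label of its right child, represent the reading classes \cite[Lemma~7.10]{turaev}. They also encode separable permutations, with the word of labels recording the descent set \cite{ss,flz}, and Lemma~\ref{lem:factor} is the analogue of splitting off an indecomposable summand of a permutation. Brignall, Huczynska, and Vatter \cite[Example~6.5]{bhv} counted alternating separable permutations from a system in nine unknown series; their cubic becomes the cubic of Theorem~\ref{thm:growth} under the substitution $f=2A-x$. Closest to our recurrence is the cubic equation for separable permutations by number of descents, due to Fu, Lin, and Zeng \cite[Corollary~2.4]{flz} and extended to ascents and descents by Chen, Kitaev, and Zhang \cite[Theorem~4]{ckz}. Both derive it algebraically from a pair of equations. It is the sum of our recurrence~\eqref{eq:rec} over all words, weighted by the number of connectives of each kind. Our decomposition explains its terms directly and holds for each word separately, which is what gives access to the alternating word.

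\paragraph{The 3-Schr\"oder numbers.}
These numbers count the lattice paths of a problem of Deutsch \cite{deutsch}. Their functional equation, their connection with alternating unions and intersections (noted by Burstein), and their asymptotics (recorded by Kotesovec) appear in the OEIS \cite{oeis}; see the account in \cite{turaev}. Combining Lagrange inversion with a local limit theorem is a standard method for counting trees; see Janson \cite{janson}.

\section{Preliminaries}\label{sec:prelim}

We write $[x^n]F$ for a coefficient of a series $F$. For a statement $C$, the bracket $[C]$ is $1$ if $C$ holds and $0$ otherwise.

\begin{proposition}[Lagrange inversion, {\cite[Theorem~5.4.2]{stanley}}]\label{prop:lagrange}
Let $\Phi$ and $Y$ be formal power series over $\QQ$ with $\Phi(0)\ne0$, $Y(0)=0$, and $Y=x\Phi(Y)$. Then $[x^n]Y^d=\frac dn[u^{n-d}]\Phi(u)^n$ for $n\ge d\ge1$.
\end{proposition}

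\begin{proposition}[Local limit theorem, {\cite[\S49]{gk}}]\label{prop:llt}
Let $X_1,X_2,\dots$ be independent copies of an integer-valued random variable that has mean $\mu$ and finite variance $\sigma^2$ and takes both $0$ and $1$ with positive probability. If $m_n$ are integers with $m_n-n\mu$ bounded, then $\Pr(X_1+\dots+X_n=m_n)\sim(2\pi\sigma^2n)^{-1/2}$.
\end{proposition}

The \emph{3-Schr\"oder number} $\mathrm{A027307}(k)$ is the number of paths from $(0,0)$ to $(3k,0)$ with steps $(2,1)$, $(1,2)$, $(1,-1)$ that never go below the horizontal axis. For $k\ge1$, $\mathrm{A032349}(k)$ counts those that start with $(2,1)$. The sequence A137842, indexed from $0$, interleaves the two: $\mathrm{A027307}(0)$, $\mathrm{A032349}(1)$, $\mathrm{A027307}(1)$, and so on. Let $S(z)=\sum_{k\ge0}\mathrm{A027307}(k)z^k$. Cut a nonempty path after its first step and around its first descent to each lower level. This leaves two paths if the first step is $(2,1)$ and three if it is $(1,2)$, and in both cases the removed steps have total width $3$. Hence
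\begin{equation}\label{eq:paths}
S=1+zS^2+zS^3,\qquad \sum_{k\ge1}\mathrm{A032349}(k)\,z^k=zS^2 .
\end{equation}

\section{Positive skeletons and their readings}\label{sec:readings}

\begin{definition}[Reading classes]
A \emph{positive skeleton} is a string $w=v_1\,o_1\,v_2\cdots o_{n-1}\,v_n$ with distinct Boolean variables $v_i$, the \emph{atoms}, and connectives $o_k\in\{\wedge,\vee\}$. A \emph{class} on the span $[i,j]$ is a Boolean function of $v_i,\dots,v_j$ computed by some full bracketing of $v_i\,o_i\cdots o_{j-1}\,v_j$. We write $R(i,j)$ for the set of these classes, $r(i,j)$ for their number, and $R(w)=R(1,n)$.
\end{definition}

The letter $\ell$ stands for a connective and $\ell'$ for the other one. Whenever we write $g\op h$, the functions $g$ and $h$ are defined on adjacent spans $[i,k]$ and $[k+1,j]$, and we call $k$ the \emph{cut}. Put
\[
R_\ell(i,j)=\{\,g\op h:\ i\le k<j,\ o_k=\ell,\ g\in R(i,k),\ h\in R(k+1,j)\,\},
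\]
so that $R(i,j)=R_\wedge(i,j)\cup R_\vee(i,j)$ for $i<j$. It is convenient to let an atom count as both a conjunction and a disjunction, so we set $P_\ell(i,i)=\{v_i\}$ and $P_\ell(i,j)=R_\ell(i,j)$ for $i<j$.

Call a Boolean function \emph{proper} if it is monotone and not constant. A proper function takes the value $0$ when all its atoms are $0$, and $1$ when all are $1$. Consequently, if $g$ and $h$ are proper, we recover either of them from $g\op h$ by \emph{erasing} the other, that is, by setting all the atoms of the other to the neutral element of $\ell$. By induction, every class is monotone and depends on each atom of its span; in particular it is proper.

\section{Counting readings of the positive fragment}\label{sec:count}

We first show that a class has a well-defined first and last factor. Removing one factor from each end then gives the recurrence, and the alternating word is a special case.

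\begin{lemma}[Unique factorization]\label{lem:factor}
Let $i<j$.
\begin{enumerate}[label=(\alph*),nosep]
\item No function on $[i,j]$ is both $g_1\wedge h_1$ and $g_2\vee h_2$ with $g_1,h_1,g_2,h_2$ proper. In particular, $R_\wedge(i,j)$ and $R_\vee(i,j)$ are disjoint.
\item Each $f\in R_\ell(i,j)$ has exactly one expression $f=p\op h$ with $o_k=\ell$, $p\in P_{\ell'}(i,k)$, and $h\in R(k+1,j)$, for some cut $k$. It also has exactly one expression $f=g\op p$ with $o_k=\ell$, $g\in R(i,k)$, and $p\in P_{\ell'}(k+1,j)$, for some cut $k$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) One of the functions $g_1,h_1$ shares no atom with one of the functions $g_2,h_2$: take $g_1$ and $h_2$ if the first cut is at most the second, and $h_1$ and $g_2$ otherwise. Set the atoms of the former to $0$ and all other atoms to $1$. The conjunction is then $0$ and the disjunction is $1$.

(b) The two claims are mirror images, so we prove the first. Write $f=p\op h$ with classes $p,h$ and with $o_k=\ell$, choosing the cut $k$ as small as possible. Then $p\notin R_\ell(i,k)$, since otherwise associativity would give a smaller cut. So $p\in P_{\ell'}(i,k)$.

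Suppose that $p_1\op h_1=p_2\op h_2$ are two expressions of the stated kind, with cuts $k_1\le k_2$. If $k_1<k_2$, erasing $h_2$ gives $p_2=p_1\op m$, where $m$ is a monotone function on $[k_1+1,k_2]$. It is not constant, because $p_2$ depends on $v_{k_2}$. But $p_2$ has at least two atoms, so it lies in $R_{\ell'}(i,k_2)$, contrary to (a). Hence $k_1=k_2$, and erasing gives $p_1=p_2$ and $h_1=h_2$.
\end{proof}

\begin{theorem}[Counting]\label{thm:count}
For every positive skeleton on $n\ge2$ atoms,
\begin{equation}\label{eq:rec}
\begin{aligned}
r(1,n)={}&[o_{n-1}=\wedge]\,r(1,n-1)+[o_1=\vee]\,r(2,n)\\
&+\sum_{\substack{1\le j<k<n\\ o_j=\wedge,\ o_k=\vee}} r(1,j)\,\bigl(r(j+1,k)+[k=j+1]\bigr)\,r(k+1,n).
\end{aligned}
\end{equation}
\end{theorem}
\begin{proof}
In Lemma~\ref{lem:factor}(b), always split a conjunction at its last factor and a disjunction at its first. A class in $R_\wedge(1,n)$ is uniquely $g\wedge q$, where $q$ is the atom $v_n$ or a disjunction; in the latter case we split $q$ as well. A class in $R_\vee(1,n)$ is uniquely $q\vee h$, where $q$ is the atom $v_1$ or a conjunction; again we split $q$ in the latter case. So every class has exactly one expression among
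\[
g\wedge v_n,\qquad v_1\vee h,\qquad g\wedge(p\vee h),\qquad (g\wedge p)\vee h,
\]
where $g$ and $h$ are arbitrary classes and the displayed connectives are those of the skeleton. Conversely, each such expression is a class. The first two forms give the first two terms of~\eqref{eq:rec}. In the last two, the cuts are positions $j<k$ with $o_j=\wedge$ and $o_k=\vee$, and $p$ ranges over $P_\wedge(j+1,k)$ in the third form and over $P_\vee(j+1,k)$ in the fourth. By Lemma~\ref{lem:factor}(a), these two sets together list each class on $[j+1,k]$ once, except that a lone atom is listed twice. This gives the sum.
\end{proof}

Before specializing, we recover Turaev's two theorems on arbitrary positive skeletons \cite[Theorems~7.2 and~7.5]{turaev}; they are not needed afterwards. A \emph{realizable normal form} on $[i,j]$, for $i<j$, is an ordered tree with leaves $v_i,\dots,v_j$ whose internal nodes have at least two children and are labeled by connectives. Adjacent internal nodes must have different labels, and the lowest common ancestor of $v_k$ and $v_{k+1}$ must have label $o_k$. Let $T_\ell(i,j)$ count those with root label $\ell$, and put $T_\ell(i,i)=0$ and $\widehat T_\ell(i,j)=T_\ell(i,j)+[i=j]$. Let $M_\ell(i,j)$ count the tilings of $[i,j]$ by one or more atoms and $\ell'$-rooted realizable normal forms, with the connective $\ell$ between consecutive tiles.

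\begin{corollary}[Two-label recurrence and ambiguity]\label{cor:two}
For a positive skeleton $w$ on $n\ge2$ atoms,
\[
T_\ell(i,j)=\sum_{\substack{i\le k<j\\ o_k=\ell}}\widehat T_{\ell'}(i,k)\,M_\ell(k+1,j),\qquad M_\ell(i,j)=\widehat T_{\ell'}(i,j)+T_\ell(i,j),
\]
and $|R(w)|=T_\wedge(1,n)+T_\vee(1,n)$. Moreover, $|R(w)|\ge2$ if and only if both connectives occur in $w$.
\end{corollary}
\begin{proof}
Deleting the root turns an $\ell$-rooted form into a tiling with at least two tiles, and conversely. This gives the second recurrence, and separating the first tile gives the first. By Lemma~\ref{lem:factor}, the numbers $|R_\ell(i,j)|$, $|P_\ell(i,j)|$, $r(i,j)$ satisfy the same relations as $T_\ell(i,j)$, $\widehat T_\ell(i,j)$, $M_\ell(i,j)$. So they are equal by induction on $j-i$, and the formula for $|R(w)|$ follows. If both connectives occur, the disjoint sets $R_\wedge(1,n)$ and $R_\vee(1,n)$ are both nonempty. If only one occurs, associativity leaves a single class.
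\end{proof}

Exchanging $\wedge$ and $\vee$ replaces each class $f(v)$ by its dual $\neg f(\neg v)$. The two alternating skeletons on $n$ atoms therefore have the same number of classes, which we call $a(n)$. The following is \cite[Theorem~7.8]{turaev}, with the explicit formula~\eqref{eq:coef} added.

\begin{theorem}[The alternating count and its growth]\label{thm:growth}
Let $A=\sum_{n\ge1}a(n)x^n$, and let $B$ be its odd part.
\begin{enumerate}[label=(\roman*),itemsep=2pt]
\item $B=x+xB^2+B^3$ and $A=B+B^2$.
\item $A$ is algebraic of degree three over $\QQ(x)$, and
\[
A^3-(x^2-x+2)A^2+(4x-2x^2)A-2x^2=0 .
\]
\item $a(2k+1)=\mathrm{A027307}(k)$ for $k\ge0$, and $a(2k)=\mathrm{A032349}(k)=[z^{k-1}]S^2$ for $k\ge1$. Thus $a(n)=\mathrm{A137842}(n-1)$.
\item Put $d=1$ for odd $n$ and $d=2$ for even $n$, and let $\varphi=(1+\sqrt5)/2$. Then
\begin{equation}\label{eq:coef}
a(n)=\frac dn\,[t^{(n-d)/2}]\Bigl(\frac{1+t}{1-t}\Bigr)^{n},
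\end{equation}
and $a(n)\sim c_n\,\rho^n n^{-3/2}$, where $\rho=\varphi^{5/2}=\sqrt{(11+5\sqrt5)/2}<4$ and
\[
c_n=d\,\varphi^{-3d/2}\sqrt{\frac{2}{\pi\sqrt5}}=
\begin{cases}
\dfrac{\sqrt{50+30\sqrt5}}{5\sqrt{2\pi}\,\varphi^{5/2}}, & n\text{ odd},\\[3ex]
\dfrac25\sqrt{\dfrac{2(45\sqrt5-100)}{\pi}}, & n\text{ even}.
\end{cases}
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Take $o_k=\wedge$ for odd $k$ and $o_k=\vee$ for even $k$. Every span of $m$ atoms has $a(m)$ classes. In~\eqref{eq:rec} the first term is present when $n-1$ is odd, and the second is absent. In the sum $j$ is odd and $k$ is even, so the first two spans have odd length and the third has any length. With $a(1)=1$, this says
\begin{equation}\label{eq:one}
A=x+xB+B(B+x)A .
\end{equation}
The series $xB$ and $B(B+x)$ are even, so the odd part of~\eqref{eq:one} is $B=x+B(B+x)B$, the first identity. With $D=1-B(B+x)$, the two equations read $AD=x(1+B)$ and $BD=x$. Hence $A=B(1+B)$.

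(ii) The first identity is $B(1-B^2)=x(1+B^2)$. Since $A=B+B^2$, it can be written $A(1-B)=x(1+A-B)$, that is,
\[
B(A-x)=A-x-xA .
\]
Multiplying $A=B(1+B)$ by $(A-x)^2$ now gives $A(A-x)^2=(A-x-xA)(2A-2x-xA)$, which expands to the stated cubic. The display also shows that $\QQ(x,A)=\QQ(x,B)$. The polynomial $(y^3-y)+x(y^2+1)$, which has the root $y=B$, is linear in $x$ with coprime coefficients, so it is irreducible over $\QQ(x)$ by Gauss's lemma. The degree is therefore exactly three.

(iii) The equation $B=x+xB^2+B^3$ determines the coefficients of $B$ one after another, given $B(0)=0$, and by~\eqref{eq:paths} the series $xS(x^2)$ satisfies it. So $B=xS(x^2)$, and the even part of $A$ is $B^2=x^2S(x^2)^2$.

(iv) Let $\psi(t)=(1+t)/(1-t)=1+2t+2t^2+\cdots$. By (i), $B=x\psi(B^2)$ and $a(n)=[x^n]B^d$, so Proposition~\ref{prop:lagrange} gives~\eqref{eq:coef}.

Let $\tau=\sqrt5-2=\varphi^{-3}$, so that $\tau^{-1}=\sqrt5+2$ and $\psi(\tau)=\varphi$. Let $X_1,X_2,\dots$ be independent with probability generating function $s\mapsto\psi(\tau s)/\psi(\tau)$. Their mean and variance are the values at $t=\tau$ of $t\frac{\mathrm d}{\mathrm dt}\log\psi$ and $(t\frac{\mathrm d}{\mathrm dt})^2\log\psi$, namely
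\[
\mu=\frac{2}{\tau^{-1}-\tau}=\frac12,\qquad \sigma^2=\frac{2(\tau^{-1}+\tau)}{(\tau^{-1}-\tau)^2}=\frac{\sqrt5}{4}.
\]
By~\eqref{eq:coef} and Proposition~\ref{prop:llt},
\[
a(n)=\frac dn\,\varphi^{n}\,\tau^{-(n-d)/2}\,\Pr\Bigl(X_1+\dots+X_n=\frac{n-d}2\Bigr)
\sim d\,\varphi^{-3d/2}\sqrt{\frac{2}{\pi\sqrt5}}\;\varphi^{5n/2}\,n^{-3/2}.
\]
The other forms of $\rho$ and $c_n$ follow from $\varphi^5=(11+5\sqrt5)/2<16$, $50+30\sqrt5=20\sqrt5\,\varphi^2$, and $45\sqrt5-100=5\sqrt5\,\varphi^{-6}$.
\end{proof}

\begin{remark}
Formula~\eqref{eq:coef} gives $1,1,2,4,10,24,66,172$ for $n=1,\dots,8$, as in \cite[Table~1]{turaev}. It also accounts for the two constants, $c_n\approx0.2592$ and $c_n\approx0.2519$: the even terms come from $B^2$ rather than $B$, which multiplies the constant by $2\varphi^{-3/2}$.
\end{remark}

\section{Conclusion}\label{sec:concl}

The enumeration of the alternating word rests on one observation. If conjunctions are split at their last factor and disjunctions at their first, then after two steps the two kinds of class have the same shape $g\wedge p\vee h$, and their middle parts together make up an unrestricted class or one extra atom. The root label can then be forgotten, and the 3-Schr\"oder equation is read off directly.

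We have treated positive skeletons only. The counting problem with negation and Turaev's conjecture that the alternating word has the most classes for every $n$ are not part of the theorem proved here, and we do not settle them.

\end{document}
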